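\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\E}{\mathbf E}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\av}{\langle}{\rangle}
\newcommand{\R}{\mathbf R}
\newcommand{\x}{\mathsf x}
\newcommand{\one}{\mathbf 1}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\cT}{\mathcal T}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}

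\title{Asymptotics of Deep Random Features on Arbitrary Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the asymptotic spectrum and the ridge regression test error of a deep random network, with widths proportional to the sample size, on an arbitrary set of inputs. The only condition on the inputs is that their norms are of order one. They may be clustered, strongly correlated or low-dimensional, and their dimension need not be related to the sample size. The activations are any Lipschitz functions, including the uncentered ReLU. Earlier results at depth require nearly orthogonal inputs with a Gram matrix of bounded norm, and they replace the network by a noisy linear one. In general the linear network must be \emph{gated}, and we prove that the resolvent is then described by a closed system made of one forward and one backward pass. As an application we obtain the learning curve of a network of any depth at every polynomial scale $n\asymp d^J$ from a convex variational problem.
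\end{abstract}

\section{Introduction}

A network with random hidden weights and a trained readout is the simplest model in which depth, width and data structure all affect generalization. When the widths are much larger than the sample size $n$, it is a kernel method, and its kernel is known for every data set \cite{DFS}. When the widths are comparable to $n$, the fluctuations of the kernel change the test error at leading order, and much less is known.

The existing theory for this regime rests on linearization. Each layer is replaced by a linear map plus independent white noise \cite{FW,SCDL,BPH}. Schr\"oder, Dmitriev, Cui and Loureiro \cite{SDCL} carry this picture over to the structured weights of rainbow networks \cite{GMRM}. Their experiments also show where it stops. The closed-form recursion concerns Gaussian inputs and centered activations. For a ReLU network on MNIST they instead measure the feature covariances of the given finite network.

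The restriction is not a technical one. Linearization needs a typical pair of inputs to be almost orthogonal at every layer. This fails if the data have clusters or a few dominant principal components. For ReLU it fails after one layer even on isotropic data. White noise is also the wrong model once $n$ is of order $d^2$ or more, where $d$ is the input dimension, because the non-linear part of a layer then carries learnable signal. We therefore ask what a deep network of finite width does on a data set about which nothing is assumed. Our \textbf{main contributions} are:
\begin{itemize}
\item We prove a deterministic equivalent for the resolvent of the last-layer Gram matrix, at any fixed depth and for any inputs with norms of order one (Theorem~\ref{thm:main}). It gives the spectrum and the test error (Theorem~\ref{thm:loo}) in terms of the data, the activations and the widths.
\item We identify the general form of linearization (Theorem~\ref{thm:lin}). Each neuron multiplies its input by a gate that depends on both the neuron and the sample, and adds correlated noise. As a result, the effect of a hidden layer's width is governed by a backpropagated kernel, although no hidden weight is trained.
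\item For spherical data and $n\asymp d^J$ we reduce the equations to a convex problem. This gives the learning curve for every depth, every Lipschitz activation and every $J$ (Theorem~\ref{thm:poly}).
\end{itemize}

\subsection*{Related works}
\paragraph{One hidden layer.} The proportional regime was analyzed in \cite{PW,BP,MM}. Deterministic inputs with a Gram matrix of bounded norm are treated in \cite{LLC,LP}, and random biases in \cite{ALP}. Polynomial sample sizes on the sphere are treated in \cite{HLM}, following work on kernels \cite{XHMLP,LY}. The dimension-free equivalents of \cite{DLM} assume concentration of the feature eigenfunctions. The local law of \cite{MaM} assumes concentration of quadratic forms, which fails for the neurons considered here.

\paragraph{Deep random features.} Spectra and deterministic equivalents at depth appear in \cite{FW,SCDL,Ch}, outliers of bounded size in \cite{WWF}, and test errors in \cite{SCDL,BPH,SDCL}. The explicit formulas in these works concern nearly orthogonal inputs with a Gram matrix of norm $O(1)$. Here the norm may have its largest possible order, which is $n$.

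\paragraph{Conditional equivalence.} The idea of conditioning on a few Gaussian directions before linearizing comes from work on two-layer networks \cite{DKLPS,CPD,DPC,WHLFM}. There one conditions the samples on a planted direction. We condition the neurons of every layer on the leading directions of that layer's kernel, and such directions always exist. Equations with a non-constant leverage go back to \cite{MO}. Gated linear networks are used as a model of ReLU networks in \cite{SSL}.

\section{Setting}

Let $\x_1,\dots,\x_n$ be deterministic inputs. Every object may depend on $n$ unless it is called fixed.

\begin{definition}[Aligned rainbow network]\label{def:net}
Let $\varphi_0$ be a deterministic map into a Euclidean space. Let $\mathsf a_1,\dots,\mathsf a_{n_0}$ be deterministic inputs, called anchors, and let $B_1,\dots,B_L\succeq0$ be deterministic $n_0\times n_0$ matrices. Set
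\[
\varphi_\ell(\x)=\frac{\sigma_\ell(W_\ell\varphi_{\ell-1}(\x)+b_\ell)}{\sqrt{p_\ell}}\in\R^{p_\ell},\qquad
C_\ell=I+\sum_{i,i'}(B_\ell)_{ii'}\,\varphi_{\ell-1}(\mathsf a_i)\varphi_{\ell-1}(\mathsf a_{i'})^\top .
\]
Given the earlier layers, the rows of $W_\ell$ are independent $\cN(0,C_\ell)$ vectors, and $b_\ell\sim\cN(0,\beta_\ell I)$ is independent of them.
\end{definition}

The choice $B_\ell=0$ is the usual network at initialization. Other choices align the weights with the activations of the preceding layer, in the spirit of \cite{GMRM}. The map $\varphi_0$ can contain any covariance of the first layer, or any frozen network.

\begin{assumption}[Data and widths]\label{ass:data}
The depth $L$, the variances $\beta_\ell\ge0$ and the Lipschitz functions $\sigma_\ell\not\equiv0$ are fixed. Moreover $p_\ell\asymp n$, $\norm{B_\ell}\lesssim1/n_0$, and $\norm{\varphi_0(\x)}\asymp1$ uniformly over inputs and anchors.
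\end{assumption}

Put $K_\ell(\x,\x')=\varphi_\ell(\x)^\top\varphi_\ell(\x')$. Given the earlier layers, the pre-activation of a neuron in layer $\ell$ is a centered Gaussian field with covariance
\[
Q_\ell=K_{\ell-1}+R_\ell,\qquad R_\ell(\x,\x')=\beta_\ell+\sum_{i,i'}K_{\ell-1}(\x,\mathsf a_i)(B_\ell)_{ii'}K_{\ell-1}(\mathsf a_{i'},\x').
\]
Lower-case letters denote the infinite-width versions. Thus $k_0=K_0$, the kernels $q_\ell,r_\ell$ are given by the same formulas with $k_{\ell-1}$ in place of $K_{\ell-1}$, and $k_\ell(\x,\x')=\E\sigma_\ell(g(\x))\sigma_\ell(g(\x'))$ for a centered Gaussian field $g$ with covariance $q_\ell$. By induction $q_\ell(\x,\x)\asymp k_\ell(\x,\x)\asymp1$. A kernel written without arguments stands for its $n\times n$ matrix on the inputs.

The readout is trained by minimizing $\sum_a(y_a-\theta^\top\varphi_L(\x_a))^2+\lambda\norm\theta^2$, with $\lambda>0$ fixed. If $G=(\lambda+K_L)^{-1}$, its leave-one-out error is
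\begin{equation}\label{eq:loo}
\mathcal E_{\rm loo}=\frac1n\sum_{a}\frac{(Gy)_a^2}{G_{aa}^2}.
\end{equation}
This makes sense for every data set. For i.i.d.\ samples from any distribution, its expectation is exactly the expected test error with $n-1$ training samples.

We say that a possibly random matrix $H\succeq0$ \emph{absorbs} a deterministic matrix $Z\succeq0$ if the following holds. For every $\epsilon>0$ there are a constant $c$ and matrices $\Delta\succeq0$ such that
\[
Z\preceq cH+\Delta,\qquad \limsup_n n^{-1}\E\Tr\Delta\le\epsilon .
\]

\begin{assumption}[Labels]\label{ass:labels}
The random vector $y\in\R^n$ is independent of the network, $\E\norm y^4\lesssim n^2$, and $I+k_L$ absorbs $\E yy^\top$.
\end{assumption}

\begin{remark}
The last condition is stable under sums. It holds for noise of bounded covariance, for a deterministic function of bounded norm in the reproducing space of $k_L$, and for a teacher which is an independent copy of the network with a Gaussian readout. Suppose that $\norm{\varphi_0}=1$, $B_\ell=0$, $L\ge2$ and the activations are ReLU. Then $k_L$ is a power series in $k_0$ whose coefficients are all positive. The condition then holds for every random target whose covariance is a fixed summable power series in $k_0$ with non-negative coefficients.
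\end{remark}

\subsection*{Notation}
We write $\av A=n^{-1}\Tr A$. The operator, Frobenius and trace norms are $\norm\cdot$, $\norm\cdot_F$ and $\norm\cdot_1$. The entrywise product is $\odot$, the all-ones vector is $\one$, and $D_v$ is the diagonal matrix with diagonal $v$. Scalar functions act entrywise on vectors. For symmetric $A$, the relation $\pm A\preceq Z$ means $-Z\preceq A\preceq Z$. Constants in $\lesssim$ and $\asymp$ do not depend on $n$, and $o_P,O_P$ refer to convergence and boundedness in probability.

\section{Test error on an arbitrary data set}

Split each pre-activation covariance as
\begin{equation}\label{eq:split}
q_\ell=u_\ell u_\ell^\top+q_\ell^\perp,\qquad u_\ell\in\R^{n\times h},\quad h=n^{o(1)},\quad q_\ell^\perp\succeq0,\quad\norm{q_\ell^\perp}=o(n).
\end{equation}
This is not a condition on the data. Since $\Tr q_\ell\lesssim n$, one may always take the leading $h=\lceil\log n\rceil$ principal components. Our results hold for every choice satisfying \eqref{eq:split}. Write $g=u_\ell z+g^\perp$, with independent $z\sim\cN(0,I_h)$ and $g^\perp\sim\cN(0,q_\ell^\perp)$. We call $z$ the \emph{type} of the neuron.

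\begin{definition}[Gates and noise]
For each layer and each type, set
\[
s_\ell(z)=\E[\sigma_\ell'(g)\mid z]\in\R^n,\qquad S_\ell=D_{s_\ell},\qquad
\Xi_\ell(z)=\E[\sigma_\ell(g)\sigma_\ell(g)^\top\mid z]-S_\ell q_\ell^\perp S_\ell+S_\ell r_\ell S_\ell .
\]
\end{definition}
By Gaussian integration by parts, the first two terms of $\Xi_\ell$ together form the conditional second moment of $\sigma_\ell(g)-S_\ell g^\perp$. Hence $\Xi_\ell(z)\succeq0$.

\begin{definition}[Forward--backward equations]\label{def:system}
Let $\Lambda\succeq\lambda I$ be deterministic, with $\norm\Lambda\lesssim1$. The unknowns are positive semidefinite $n\times n$ matrices $M=M(\Lambda)$ and $\Pi_\ell,\Theta_\ell$ for $0\le\ell\le L$. They satisfy
\begin{align}
\Pi_0&=M\odot k_0,&\tau_\ell(z)&=\frac{M\odot\Xi_\ell+S_\ell\Pi_{\ell-1}S_\ell}{p_\ell},&\Pi_\ell&=p_\ell\E_z\bigl[\tau_\ell(I+\Theta_\ell\tau_\ell)^{-1}\bigr],\label{eq:fwd}\\
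\Theta_L&=\one\one^\top,&T_\ell(z)&=\Theta_\ell(I+\tau_\ell\Theta_\ell)^{-1},&\Theta_{\ell-1}&=\E_z[S_\ell T_\ell S_\ell],\label{eq:bwd}
\end{align}
\begin{equation}\label{eq:M}
M=(\Lambda+K^\eff)^{-1},\qquad K^\eff=\Theta_0\odot k_0+\sum_{\ell=1}^L\E_z[T_\ell\odot\Xi_\ell].
\end{equation}
\end{definition}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:data}, equations \eqref{eq:fwd}--\eqref{eq:M} have a solution. For every solution, and every $y$ satisfying Assumption~\ref{ass:labels}, the resolvent $G=(\Lambda+K_L)^{-1}$ obeys
\[
\frac1n\E\abs[\big]{y^\top(G-M)y}\longrightarrow0 .
\]
In particular $n^{-1}\sum_a\E\abs{G_{aa}-M_{aa}}\to0$, and $\E\abs{\av{A(G-M)}}\to0$ for deterministic $A$ with $\norm A\lesssim1$.
\end{theorem}

Taking $A=I$ and $\Lambda=\lambda I$ gives the Stieltjes transform of $K_L$ on the negative axis. This determines its asymptotic eigenvalue distribution. The test error is obtained by perturbing $\Lambda$.

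\begin{theorem}\label{thm:loo}
Let Assumptions~\ref{ass:data} and~\ref{ass:labels} hold. Put $D=\operatorname{diag}\bigl(M(\lambda I)_{aa}^{-2}\bigr)$ and
\[
\mathcal E^{\rm rmt}_t=\frac{y^\top\bigl[M(\lambda I)-M(\lambda I+tD)\bigr]y}{nt}.
\]
There is a constant $c$ such that $\limsup_n\E\abs{\mathcal E_{\rm loo}-\mathcal E^{\rm rmt}_t}\le ct$ for every fixed $t\in(0,1]$.
\end{theorem}

The formula becomes exact when $t\to0$ sufficiently slowly. It uses the realized inputs and labels. It involves neither the weights nor the law of $y$.

\begin{remark}[Relation to previous results]
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Theorem 3.1 of \cite{SDCL} averages over concentrated data for fixed weights, and leaves the feature covariances to be computed. We average over the weights for fixed data, and all the inputs of our equations are infinite-width quantities.
\item If all gates equal a constant $\kappa^1_\ell$ and $\Xi_\ell=(\kappa^*_\ell)^2I$, the equations are those of the noisy linear network of \cite{FW,SCDL}. If $L=1$ and $u_1=0$, they become the equation of \cite{LLC}.
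\end{enumerate}
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}
The full argument is in Appendix~\ref{app:equiv}. It has the following ingredients.
\begin{description}
\item[A chain of resolvents:] We pass from $G_0=M$ to $G_L=G$ through
\begin{equation}\label{eq:chain}
G_\ell=(\Lambda+N_\ell+\Theta_\ell\odot K_\ell)^{-1},\qquad N_\ell=\sum_{\ell'>\ell}\E_z[T_{\ell'}\odot\Xi_{\ell'}].
\end{equation}
In $G_\ell$ the first $\ell$ layers are those of the true network, and the later ones have been averaged out.
\item[One layer:] Given the earlier layers, $\Theta_\ell\odot K_\ell$ is a sum of $p_\ell$ independent blocks. The leverage of a block is a matrix. It does not concentrate, but it does so given the type. We obtain a matrix-valued self-consistent equation and prove that it is stable.
\item[Linearization:] Theorem~\ref{thm:lin} turns the average over layer $\ell$ into an affine function of $K_{\ell-1}$. This leads from $G_\ell$ to $G_{\ell-1}$.
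\item[Compactness:] The induction controls leverages only against deterministic observables. We show that, as functions of the type, they lie in a set whose covering numbers are bounded in $n$. This upgrades weak convergence to the convergence in norm which stability requires.
\end{description}

\section{Conditional covariance of a neuron}

We begin with the size of the kernel fluctuations.

\begin{lemma}\label{lem:fluct}
For every fixed $m\ge1$, uniformly over pairs of inputs or anchors, $(K_\ell-k_\ell)(\x,\x')$ and $(Q_\ell-q_\ell)(\x,\x')$ have $L^m$ norm $O(n^{-1/2})$. Moreover $\E\norm{R_\ell-r_\ell}_1\lesssim\sqrt n$.
\end{lemma}

Errors of this size in an $n\times n$ matrix affect its spectrum at leading order. We must therefore find which part of them survives the next non-linearity.

Write $u_\ell=q_\ell^{1/2}O$ with $\norm O\le1$. Define $U_\ell=Q_\ell^{1/2}O$ and $Q_\ell^\perp=Q_\ell-U_\ell U_\ell^\top\succeq0$. Given the earlier layers, the pre-activation vector of a neuron in the finite network has the law of $U_\ell z+g^\perp$, where now $g^\perp\sim\cN(0,Q_\ell^\perp)$. Set
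\[
\Omega_\ell(z)=\E_{g^\perp}\bigl[\sigma_\ell(U_\ell z+g^\perp)\sigma_\ell(U_\ell z+g^\perp)^\top\bigr],\qquad
\Omega^\lin_\ell(z)=S_\ell K_{\ell-1}S_\ell+\Xi_\ell .
\]

\begin{theorem}\label{thm:lin}
Under Assumption~\ref{ass:data} we have $\norm{Q_\ell^\perp}=o_P(n)$ and
\[
\E_z\norm[\big]{\Omega_\ell(z)+S_\ell u_\ell u_\ell^\top S_\ell-\Omega_\ell^\lin(z)}_1=o_P(n).
\]
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:lin}}
The details are in Appendix~\ref{app:lin}. As in \cite{FW,SDCL} we expand in Wiener chaos, but only in the variable $g^\perp$. The chaos of order $m$ involves the entrywise power $(Q^\perp)^{\odot m}$. For $m\ge2$, the fluctuation $Q-q$ appears in this power multiplied by entries of $Q^\perp$ or $q^\perp$, and these are small on average by \eqref{eq:split}. Only the first chaos therefore passes the fluctuation on, and its coefficient is the gate.

\subsection{Discussion of Theorem~\ref{thm:lin}}
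The matrix $\Omega_\ell^\lin(z)$ is the second moment of the neuron
\[
\x_a\longmapsto s_\ell(z)_a\;w^\top\varphi_{\ell-1}(\x_a)+\eta_a,\qquad w\sim\cN(0,I),\quad\eta\sim\cN(0,\Xi_\ell(z)),
\]
with $w$ and $\eta$ independent. This is a linear neuron with a gate and correlated noise. At infinite width $\tau_\ell=0$, and \eqref{eq:bwd} reads $\Theta_{\ell-1}=\Theta_\ell\odot\E_z s_\ell s_\ell^\top$. This is the backward recursion of the tangent kernel \cite{JGH}, with $\sigma_\ell'$ replaced by its conditional mean. The degrees of freedom that pass linearly through layer $\ell$ number $\Tr\Theta_\ell\Pi_\ell\le p_\ell\rank\Theta_\ell$. Without gates the rank is one. With gates, a hidden neuron can serve different regions of the data separately.

The equations are scalar when the gates do not depend on the sample, so that $S_\ell=s_\ell(z)I$ for a real function $s_\ell$. In that case $\Theta_\ell=\vartheta_\ell\one\one^\top$ and $T_\ell=\gamma_\ell(z)\Theta_\ell$, where $\gamma_\ell=(1+\vartheta_\ell\one^\top\tau_\ell\one)^{-1}$. Define
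\begin{equation}\label{eq:scalar1}
K_0^\eff=k_0,\qquad K^\eff_\ell=\E_z\bigl[\gamma_\ell(\Xi_\ell+s_\ell^2K^\eff_{\ell-1})\bigr].
\end{equation}
Induction on $\ell$ gives $\one^\top\Pi_\ell\one=\Tr MK_\ell^\eff$. Hence $K^\eff=K_L^\eff$ and
\begin{equation}\label{eq:scalar2}
\frac1{\gamma_\ell(z)}=1+\frac{\vartheta_\ell}{p_\ell}\Tr M\bigl(\Xi_\ell(z)+s_\ell(z)^2K_{\ell-1}^\eff\bigr),\qquad\vartheta_\ell=\prod_{\ell'>\ell}\E_z[\gamma_{\ell'}s_{\ell'}^2].
\end{equation}

\section{Learning curves at polynomial sample size}

Let the inputs be i.i.d.\ uniform on the unit sphere of $\R^d$. Take $\varphi_0(\x)=\x$ and $B_\ell=0$. Fix an integer $J\ge1$ and suppose that
\[
J!\,n/d^J\to\alpha\in(0,\infty),\qquad p_\ell/n\to\psi_\ell\in(0,\infty).
\]
The kernels $q_\ell(t)$ and $k_\ell(t)$ are power series in $t=\x^\top\x'$ with non-negative coefficients, and they do not depend on $d$. We choose $u_\ell=\sqrt{q_\ell(0)}\,\one$, so that the type $z$ and the gate $s_\ell(z)$ are scalars. The entries of $\Xi_\ell(z)$ are again given by a power series in $t$ with non-negative coefficients. Let $\mu_\ell(z)$ be its coefficient of $t^J$, and let $\nu_\ell(z)$ be the sum of all its higher coefficients.

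For measurable functions $\gamma_1,\dots,\gamma_L\colon\R\to(0,1]$, start from $\bar\mu_0=1_{\{J=1\}}$ and $\bar\nu_0=0$, and set
\[
\bar\mu_\ell=\E_z[\gamma_\ell(\mu_\ell+s_\ell^2\bar\mu_{\ell-1})],\qquad\bar\nu_\ell=\E_z[\gamma_\ell(\nu_\ell+s_\ell^2\bar\nu_{\ell-1})].
\]
Let $\mathrm{MP}_\alpha$ be the Marchenko--Pastur law with mean $1$ and variance $\alpha$. Define
\[
\mathcal F(\gamma)=\int\log(\lambda+\bar\nu_L+\bar\mu_Lx)\,\mathrm{MP}_\alpha(\mathrm dx)+\sum_\ell\psi_\ell\E_z[\gamma_\ell-1-\log\gamma_\ell],\qquad
m_i=\int\frac{x^i\,\mathrm{MP}_\alpha(\mathrm dx)}{\lambda+\bar\nu_L+\bar\mu_Lx}.
\]
The functional $\mathcal F$ is convex in $\log\gamma$.

\begin{theorem}\label{thm:poly}
Let $y_a=f_*(\x_a)+\varepsilon_a$, where $f_*$ is deterministic with bounded $L^2$ norm, and the noise is i.i.d., centered and independent of everything else. Let $\mathsf f_j$ be the squared norm of the spherical harmonic component of $f_*$ of degree $j$. Suppose that $\mathsf f_J\to\mathsf f$ and $\E\varepsilon^2+\sum_{j>J}\mathsf f_j\to\mathsf f_>$. For $j<J$, suppose that $\mathsf f_j=0$ unless $t^j$ occurs in $k_L(t)$.

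Then $\mathcal F$ has an almost everywhere unique minimizer. With $m_0(\lambda),m_1(\lambda)$ evaluated at that minimizer, the expected test error converges to
\[
-\frac1{m_0(\lambda)^2}\,\frac{\mathrm d}{\mathrm d\lambda}\bigl[\mathsf f\,m_1(\lambda)+\mathsf f_>\,m_0(\lambda)\bigr].
\]
\end{theorem}

The proof is in Appendix~\ref{app:poly}. The case of one hidden layer is the subject of \cite{HLM}. For ReLU with $L\ge2$, the condition on low degrees is automatic.

If $J=1$, the activations are centered and there are no biases, then $\mu_\ell=0$ and nothing depends on $z$. This is the noisy linear network. Two things change outside this case. With uncentered activations, neurons of different types receive different discounts $\gamma_\ell(z)$. For $J\ge2$, each layer adds a signal term $\mu_\ell$ which is not multiplied by the discounts of the earlier layers. A later layer can therefore rebuild degree-$J$ features that an earlier layer was too narrow to transmit.

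\section{Concluding remarks}
\paragraph{Real data ---} Assumption~\ref{ass:data} holds for every normalized data set. The coarse geometry of the data enters through the gates, and the finer geometry through $k_0$ and $\Xi_\ell$. For instance, if the rows of each $u_\ell$ and the diagonal of $q_\ell$ are constant on finitely many clusters, then $\Theta_\ell$ is constant on pairs of clusters.

\paragraph{Limitations ---} The ridge is fixed, and we give no rate of convergence. Assumption~\ref{ass:labels} covers typical labels from a large class of priors, but not every deterministic label vector. The hidden weight covariances have the form in Definition~\ref{def:net}, so we do not address the conjecture of \cite{SDCL} for general or tied weights. We do not claim that \eqref{eq:fwd}--\eqref{eq:M} have a unique solution at finite $n$. Our theorems apply to every solution, so all solutions give the same asymptotics.

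\appendix
\section{Deterministic equivalents}\label{app:equiv}

We use the following standard facts.
\begin{itemize}
\item For $P\succeq0$, the map $X\mapsto P\odot X$ preserves the semidefinite order. Its norm is at most $\max_aP_{aa}$, both for the operator norm and for the trace norm.
\item For symmetric matrices, $\Tr A(B\odot C)$ is invariant under permutations of $A,B,C$.
\item We have $\pm A\preceq Z$ if and only if $A=Z^{1/2}YZ^{1/2}$ with $Y$ symmetric and $\norm Y\le1$.
\item (Efron--Stein.) If $f$ is a function of independent variables and $f_{-j}$ does not depend on the $j$th one, then $\Var f\le\sum_j\E(f-f_{-j})^2$.
\end{itemize}
Centered Gaussian densities with variance in a fixed interval $[v_-,v_+]\subset(0,\infty)$ are bounded by a multiple of the density of $\cN(0,v_+)$. So for $f=\sigma_\ell$ or $f=\sigma_\ell'$ and any $\epsilon>0$, there is a polynomial whose $L^2$ distance to $f$ is at most $\epsilon$ under all these laws. There is also a bounded Lipschitz function with this property. We call either one an \emph{$\epsilon$-approximation} of $f$.

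\subsection*{Existence and a priori bounds}
Put $\hat\tau_\ell=\Theta_\ell^{1/2}\tau_\ell\Theta_\ell^{1/2}$. Then
\begin{equation}\label{eq:hat}
T_\ell=\Theta_\ell^{1/2}(I+\hat\tau_\ell)^{-1}\Theta_\ell^{1/2},\qquad\Theta_\ell^{1/2}\Pi_\ell\Theta_\ell^{1/2}=p_\ell\E_z[\hat\tau_\ell(I+\hat\tau_\ell)^{-1}].
\end{equation}

\begin{lemma}\label{lem:apriori}
A solution of \eqref{eq:fwd}--\eqref{eq:M} exists. For every solution, the diagonal entries of $\Theta_\ell,N_\ell,K^\eff$ are $O(1)$, and $\Tr\hat\tau_\ell(z)$ has bounded moments of all orders. Moreover $\Delta_\ell:=\Theta_{\ell-1}\odot u_\ell u_\ell^\top$ satisfies $\av{\Delta_\ell(\lambda+\Delta_\ell)^{-1}}\to0$.
\end{lemma}

\begin{proof}
For $\tau,\Theta\succeq0$ we have $0\preceq\Theta(I+\tau\Theta)^{-1}\preceq\Theta$ and $0\preceq\tau(I+\Theta\tau)^{-1}\preceq\tau$. Also $\norm{S_\ell}\lesssim1$ and $\Xi_\ell(z)_{aa}\lesssim1+(u_\ell z)_a^2$. Set $\bar\Theta_L=\one\one^\top$ and $\bar\Theta_{\ell-1}=\bar\Theta_\ell\odot\E_zs_\ell s_\ell^\top$. For constants $c_0,c_1,\dots$ chosen in this order, the right-hand sides of the equations map the compact convex set
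\[
\{0\preceq M\preceq\lambda^{-1}I,\quad0\preceq\Theta_\ell\preceq\bar\Theta_\ell,\quad0\preceq\Pi_\ell\preceq c_\ell I\}
\]
continuously into itself. Brouwer's theorem gives a solution. The same inequalities show that every solution lies in this set. The diagonal bounds follow, and so does $\Tr\hat\tau_\ell=\Tr\Theta_\ell\tau_\ell\lesssim1+\norm{u_\ell z}^2/n$.

For the last claim, note that $\Delta_\ell\preceq\E vv^\top$, where $v=s_L(z_L)\odot\dots\odot s_\ell(z_\ell)\odot u_\ell z'$ and the types are independent. Replace each $\sigma'_{\ell'}$ by a polynomial $\epsilon$-approximation. This gives a vector $\tilde v$ with $\E\norm{v-\tilde v}^2\lesssim\epsilon^2n$. It is a polynomial of bounded degree in at most $(L+1)h$ variables, so $\E\tilde v\tilde v^\top$ has rank $n^{o(1)}$. We have
\[
\Delta_\ell\preceq2\E\tilde v\tilde v^\top+2\E(v-\tilde v)(v-\tilde v)^\top .
\]
The function $\Delta\mapsto\Tr\Delta(\lambda+\Delta)^{-1}$ is monotone and subadditive on positive semidefinite matrices, and it is at most $\min\{\rank\Delta,\Tr\Delta/\lambda\}$. Letting $\epsilon\to0$ proves the claim.
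\end{proof}

\subsection*{Unbounded observables}
Our kernels may have eigenvalues of order $n$. The next two lemmas allow us to test resolvents against them.

\begin{lemma}\label{lem:pert}
Let $H,H'\succeq\lambda I$, $\Delta=H'-H$ and $\pm A\preceq H$. Then $\abs{\Tr A(H^{-1}-H'^{-1})}\le\norm\Delta_1/\lambda$. If $\Delta\succeq0$, the left side is at most $\Tr\Delta H'^{-1}\le\Tr\Delta(\lambda+\Delta)^{-1}$.
\end{lemma}

\begin{proof}
If $\Delta\succeq0$, then $H^{-1}-H'^{-1}\succeq0$. The left side is then at most $\Tr H(H^{-1}-H'^{-1})=\Tr\Delta H'^{-1}$, and $H'\succeq\lambda+\Delta$.

In general, let $\Delta_\pm$ be the positive and negative parts of $\Delta$, and put $H''=H+\Delta_+=H'+\Delta_-$. Passing from $H$ to $H''$ costs at most $\Tr\Delta_+/\lambda$. Since $\pm A\preceq H''$, passing from $H''$ to $H'$ costs at most $\Tr H''(H'^{-1}-H''^{-1})\le\Tr\Delta_-/\lambda$.
\end{proof}

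\begin{lemma}\label{lem:absorb}
Let $H\succeq\lambda I$ be possibly random, and let $Z\succeq0$ be deterministic with $\av Z\lesssim1$. Let $P_\zeta$ be the spectral projection of $Z$ onto $[0,\zeta]$.
\begin{enumerate}[label=(\alph*)]
\item If $Z\preceq H+\Delta$ for a symmetric $\Delta$ with $\E\norm\Delta_F^2\lesssim n$, then $H$ absorbs $Z$.
\item Suppose that $H$ absorbs $Z$. As $n\to\infty$ and then $\zeta\to\infty$,
\[
\E\av{H^{-1}Z(I-P_\zeta)}\to0,\qquad\E\sup_{\pm A\preceq Z}\abs{\av{H^{-1}(A-P_\zeta AP_\zeta)}}\to0 .
\]
If in addition $\rank Z=o(n)$, then $\E\av{H^{-1}Z}\to0$.
\item Both $\Lambda+K_L$ and $M^{-1}$ absorb $I+k_L$, and hence everything that $I+k_L$ absorbs.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Use $\Delta\preceq\zeta I+(\Delta-\zeta)_+$ and $\Tr(\Delta-\zeta)_+\le\norm\Delta_F^2/\zeta$.

(b) Let $Z\preceq cH+\Delta$ with $\Delta\succeq0$. The matrix $Z^{1/2}H^{-1}Z^{1/2}$ has the same eigenvalues as $H^{-1/2}ZH^{-1/2}\preceq cI+H^{-1/2}\Delta H^{-1/2}$. Its trace on a subspace of dimension $i$ is therefore at most $ci+\Tr\Delta/\lambda$. Since $\rank(I-P_\zeta)\lesssim n/\zeta$, this proves the first and last claims. For the second, write $A=Z^{1/2}YZ^{1/2}$. Then
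\[
\abs{\Tr H^{-1}(A-P_\zeta AP_\zeta)}\le2\norm{H^{-1/2}Z^{1/2}}_F\,\norm{H^{-1/2}Z^{1/2}(I-P_\zeta)}_F .
\]

(c) For $\Lambda+K_L$, use (a) and Lemma~\ref{lem:fluct}. For $M^{-1}$ and $\zeta\le\infty$, define $k_0^\zeta=k_0$ and
\[
k_\ell^\zeta=\E_z\bigl[1_{\{\Tr\hat\tau_\ell\le\zeta\}}(\Xi_\ell+S_\ell k^\zeta_{\ell-1}S_\ell)\bigr].
\]
We have $\Xi_\ell+S_\ell k_{\ell-1}S_\ell=\E[\sigma_\ell(g)\sigma_\ell(g)^\top\mid z]+S_\ell u_\ell u_\ell^\top S_\ell$. Induction therefore gives $k_\ell\preceq k_\ell^\infty$. By Cauchy--Schwarz and Lemma~\ref{lem:apriori}, the matrix $k_L^\infty-k_L^\zeta\succeq0$ has diagonal entries $O(\zeta^{-1/2})$. On the event in the indicator, $\Theta_\ell\preceq(1+\zeta)T_\ell$. Thus
\[
N_\ell+\Theta_\ell\odot k_\ell^\zeta\preceq(1+\zeta)\bigl(N_{\ell-1}+\Theta_{\ell-1}\odot k_{\ell-1}^\zeta\bigr),
\]
and iteration gives $k_L^\zeta\preceq(1+\zeta)^LK^\eff$.
\end{proof}

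\subsection*{Compactness of leverages}
In the next two lemmas, $p\asymp n$ and $\sigma$ is a fixed Lipschitz function. The matrices $\Theta\succeq0$ and $U$ are deterministic, with $\Theta_{aa}\lesssim1$. The vector $g=Uz+g^\perp$ is centered Gaussian, $g^\perp$ is independent of $z$, and $\Var g_a\asymp1$.

\begin{lemma}\label{lem:compact}
Let $S=D_{\E[\sigma'(g)\mid z]}$. Consider the functions
\[
F(z)=p^{-1}\Theta^{1/2}\bigl(\E[D_{\sigma(g)}XD_{\sigma(g)}\mid z]+SX'S\bigr)\Theta^{1/2},
\]
where $X,X'$ are symmetric with norms bounded by a constant. Let $X,X'$ be random and independent of $(z,g^\perp)$, and let $\bar F$ be a deterministic integrable function with symmetric values. Suppose that $\E_z\Tr Y(F-\bar F)=o_P(1)$ for every deterministic symmetric $Y(z)$ with $\norm{Y(z)}\le1$. Then $\E_z\norm{F-\bar F}_F=o_P(1)$.
\end{lemma}

\begin{proof}
We first show that, for the norm $\E_z\norm\cdot_F$, these functions have an $O(\epsilon)$-net whose size is bounded in $n$. We approximate them in three steps.

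First, $\norm{\Theta^{1/2}D_vXD_w\Theta^{1/2}}_F\lesssim\norm v\norm w$. So replacing $\sigma$ and $\sigma'$ by bounded Lipschitz $\epsilon$-approximations changes $F$ by $O(\epsilon)$. After this replacement $\norm{F(z)}_F\lesssim1$ and
\[
\norm{F(z)-F(z')}_F\lesssim n^{-1/2}\norm{U(z-z')}.
\]
Here and in the next two steps, constants depend on $\epsilon$.

Second, let $P$ project onto the leading $i$ eigenvectors of $\Theta$. Since $\norm{(I-P)\Theta^{1/2}}^2\lesssim n/i$, we have $\norm{F-PFP}_F\lesssim i^{-1/2}$.

Third, rotate $z$ so that the columns of $U$ are orthogonal with decreasing norms. The columns beyond the first $i'$ form a matrix of squared norm $O(n/i')$. By the Gaussian Poincar\'e inequality, averaging $PFP$ over the corresponding coordinates changes it by $O(i/\sqrt{i'})$.

Choose $i$ and then $i'$ large. What remains is a uniformly bounded and uniformly Lipschitz family of maps $\R^{i'}\to\R^{i\times i}$. By the Arzel\`a--Ascoli theorem it is totally bounded in $L^1$ of the Gaussian measure. This gives the net.

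Let $F_1,F_2,\dots$ be the elements of the net, taken symmetric. Put $Y_j(z)=(F_j-\bar F)/\norm{F_j-\bar F}_F$, with $0/0=0$. Then
\[
\E_z\norm{F-\bar F}_F\le O(\epsilon)+\max_j\abs{\E_z\Tr Y_j(F-\bar F)},
\]
and the maximum is $o_P(1)$.
\end{proof}

\subsection*{One layer}
Assume further that the covariance $Q^\perp$ of $g^\perp$ has norm $o(n)$. Let $H_*\succeq\lambda I$ be deterministic with $\av{H_*}\lesssim1$. Put $V=p^{-1/2}D_{\sigma(g)}\Theta^{1/2}$, and let $(z_j,V_j)_{j\le p}$ be independent copies of $(z,V)$. All moments of $\norm V_F$ are bounded. Define
\[
G=\Bigl(H_*+\sum_jV_jV_j^\top\Bigr)^{-1},\qquad Z=H_*+p\E VV^\top .
\]
Let $G_{-j}$ be $G$ with the $j$th term omitted, and put $\hat\chi=V_1^\top G_{-1}V_1$. The Woodbury identity gives
\begin{equation}\label{eq:wood}
GV_1=G_{-1}V_1(I+\hat\chi)^{-1},\qquad0\preceq G_{-1}-G\preceq G_{-1}V_1V_1^\top G_{-1}.
\end{equation}
For a matrix $X$ and a function $\chi(z)\succeq0$, write
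\[
\cT[X](z)=\E[V^\top XV\mid z],\qquad\cG[\chi]=\bigl(H_*+p\E[V(I+\chi(z))^{-1}V^\top]\bigr)^{-1}.
\]

\begin{lemma}\label{lem:layer}
Suppose that $\Tr\chi(z)$ has bounded moments of all orders and $\E_z\norm{\cT[\cG[\chi]]-\chi}_F\to0$. Then:
\begin{enumerate}[label=(\alph*)]
\item $\E\norm{\hat\chi-\chi(z_1)}_F^2\to0$.
\item $\sup_{\pm A\preceq Z}\abs{\av{A(\E G-\cG[\chi])}}\to0$, and the same holds with $G_{-1}$ in place of $G$.
\item If $y$ is independent of $G$, $\norm{\E yy^\top}\lesssim1$ and $\E\norm y^4\lesssim n^2$, then $\E\abs{y^\top(G-\E G)y}=o(n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
All leverage matrices below have trace norms with bounded moments. Their convergence in probability therefore implies convergence of all moments.

Since $\E\norm{\sum_jV_jV_j^\top-p\E VV^\top}_F^2\lesssim n$, Lemma~\ref{lem:absorb}(a) shows that $G^{-1}$ and $G_{-1}^{-1}$ absorb $Z$. Splitting according to whether $\Tr\chi(z)\le\zeta$ shows that $\cG[\chi]^{-1}$ absorbs $Z$. The same holds for any other function whose trace has bounded moments.

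\emph{Step 1: the leverage is a function of the type.} For symmetric $X$ with $\norm X\le1/\lambda$, we have $\sum_a\norm{\partial_{g_a}(V^\top XV)}_F^2\lesssim\norm V_F^2/p$. The Gaussian Poincar\'e inequality in $g^\perp$ then gives
\[
\E\norm{\hat\chi-\cT[G_{-1}](z_1)}_F^2\lesssim\norm{Q^\perp}/p\to0.
\]
Let $\chi'=\cT[\E G_{-1}]$. For deterministic symmetric $Y(z)$ with $\norm Y\le1$,
\begin{equation}\label{eq:dual}
\E_z\Tr Y\cT[X]=p^{-1}\Tr XA,\qquad A=p\E[VYV^\top],\qquad\pm A\preceq Z .
\end{equation}
By \eqref{eq:wood} and Efron--Stein, $\av{G_{-1}A}$ has variance $O(1/n)$ when $A$ is bounded. By Lemma~\ref{lem:absorb}(b), it also concentrates around its mean when $\pm A\preceq Z$. Lemma~\ref{lem:compact} gives $\E_z\norm{\cT[G_{-1}]-\chi'}_F=o_P(1)$. Hence
\begin{equation}\label{eq:step1}
\E\norm{\hat\chi-\chi'(z_1)}_F^2\to0 .
\end{equation}

\emph{Step 2: $\chi'$ is an approximate solution.} Put $\Gamma'=(I+\chi')^{-1}$, $B=p\E[V\Gamma'V^\top]$ and $G'=\cG[\chi']=(H_*+B)^{-1}$. The resolvent identity, exchangeability and \eqref{eq:wood} give
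\[
\E G-G'=\E[G-G_{-1}]\,BG'+p\E\bigl[G_{-1}V_1\bigl(\Gamma'(z_1)-(I+\hat\chi)^{-1}\bigr)V_1^\top\bigr]G' .
\]
We have $\norm{BG'}\le(\norm B/\lambda)^{1/2}\lesssim\sqrt n$, so the first term has trace norm $O(\sqrt n)$. The second has trace norm $o(n)$ by \eqref{eq:step1}. Lemma~\ref{lem:absorb}(b) now yields (b) with $\chi'$ in place of $\chi$. Taking for $Y(z)$ in \eqref{eq:dual} the matrix sign of $\chi'-\cT[G']$ shows that $\E_z\norm{\chi'-\cT[G']}_1\to0$.

\emph{Step 3: stability.} Put $\Gamma=(I+\chi)^{-1}$, $G^\circ=\cG[\chi]$, $X=G^\circ-G'$ and $\tilde X=(G^\circ)^{-1/2}XG'^{-1/2}$. Define
\[
\delta(z)=\norm{\Gamma^{1/2}\cT[X]\Gamma'^{1/2}}_F^2 .
\]
Both $\chi$ and $\chi'$ are approximate solutions, so $\chi-\chi'-\cT[X]\to0$ in Frobenius norm. Therefore
\begin{equation}\label{eq:energy}
\norm{\tilde X}_F^2=\Tr X\bigl(G'^{-1}-(G^\circ)^{-1}\bigr)=p\E_z\Tr\bigl[\cT[X]\,\Gamma(\chi-\chi')\Gamma'\bigr]=p\E_z\delta+o(n).
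\end{equation}
Let $E_1=(G^\circ)^{1/2}V\Gamma^{1/2}$ and $E_2=G'^{1/2}V\Gamma'^{1/2}$. Then $\delta=\norm{\E[E_1^\top\tilde XE_2\mid z]}_F^2$. By Cauchy--Schwarz, $\delta\le\varrho\,\omega$, where
\[
\varrho(z)=\norm{\E[E_1^\top E_1\mid z]}\le1-\frac1{1+\norm\chi}+\norm{\cT[G^\circ]-\chi},\qquad\omega(z)=\E[\norm{\tilde XE_2}_F^2\mid z].
\]
Since $p\E E_2E_2^\top\preceq I$, we have $p\E_z\omega\le\norm{\tilde X}_F^2$. Also $(2-\varrho)\delta\le\omega$: this is trivial if $\varrho>2$, and otherwise it follows from $(2-\varrho)\varrho\le1$. Together with \eqref{eq:energy} this gives $\E_z[(1-\varrho)\delta]\le o(1)$, and hence
\[
\E_z\frac{\delta}{1+\norm\chi}\to0 .
\]
Thus $\delta\to0$ in probability. It follows that $\norm{\cT[X]}_F$ and $\norm{\chi-\chi'}_F$ tend to zero in probability. With \eqref{eq:step1} this proves (a). By \eqref{eq:energy}, $\norm X_1\le\sqrt n\norm{\tilde X}_F/\lambda=o(n)$. Step 2 and Lemma~\ref{lem:absorb}(b) give (b).

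\emph{Step 4: proof of (c).} By the fourth moment bound, we may assume that $\norm y^2\le\zeta n$ for a fixed $\zeta$. Write $V=V'+V''$, where $V'$ is built from a polynomial $\epsilon$-approximation of $\sigma$. Add $n^{-1/4}p\E V'V'^\top$ to $H_*$. This changes $G$ by $o(n)$ in trace norm, which is harmless because
\begin{equation}\label{eq:ytrace}
\E_y\abs{y^\top Xy}\le\norm{\E yy^\top}\,\norm X_1\qquad\text{for symmetric }X.
\end{equation}
For the modified resolvent put $e'=\norm{V_1'^\top G_{-1}y}/\sqrt n$, and define $e''$ in the same way from $V_1''$. By \eqref{eq:wood},
\[
\bigl(n^{-1}y^\top(G_{-1}-G)y\bigr)^2\le\min\{\zeta/\lambda,(e'+e'')^2\}^2\le16e'^4+4(\zeta/\lambda)e''^2 .
\]
Averaging over $y$ gives $p\E e''^2\lesssim\E\norm{V''}_F^2\lesssim\epsilon^2$. The modification of $H_*$ gives $\E[e'^2\mid y,G_{-1}]\le\zeta n^{1/4}/(\lambda p)$. Given $y$ and $G_{-1}$, the variable $e'^2$ is a sum of squares of Gaussian polynomials of bounded degree. By hypercontractivity, its second moment is at most a constant times the square of its mean. Hence $p\E e'^4=O(n^{-1/2})$.

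Efron--Stein now gives $\E\Var(y^\top Gy/n\mid y)\lesssim\zeta\epsilon^2+o(1)$. Let $\epsilon\to0$.
\end{proof}

\subsection*{Induction over the layers}
Recall $G_\ell$ from \eqref{eq:chain}. Let $\E_\ell$ be the expectation over layer $\ell$, given the earlier layers.

\begin{proposition}\label{prop:ind}
Let $0\le\ell\le L$. For deterministic $A,\Upsilon$ with $\pm A\preceq\Lambda+N_\ell$ and $\pm\Upsilon\preceq\Theta_\ell$,
\begin{equation}\label{eq:ind}
\av{G_\ell(A+\Upsilon\odot K_\ell)}=\av{MA}+\av{\Pi_\ell\Upsilon}+o_P(1).
\end{equation}
If $\ell\ge1$, then also $\norm{\E_\ell G_\ell-G_{\ell-1}}_1=o_P(n)$.
\end{proposition}

\begin{proof}
For $\ell=0$, equation \eqref{eq:ind} is exact. Assume it for $\ell-1$, and drop the index $\ell$ where possible. By Lemma~\ref{lem:fluct} we may work on an event, of probability tending to one, on which $Q_{aa}\asymp1$ and $(K_{\ell-1})_{aa}\lesssim1$ for all $a$.

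Given the earlier layers, $G_\ell$ is the matrix $G$ of Lemma~\ref{lem:layer}, with $H_*=\Lambda+N_\ell$. We compare
\[
\tilde G:=\cG[\hat\tau]=\bigl(H_*+\E_z[T\odot\Omega]\bigr)^{-1}\qquad\text{and}\qquad G_{\ell-1}=\bigl(H_*+\E_z[T\odot\Omega^\lin]\bigr)^{-1}.
\]
Their leverages are
\[
F=\cT[\tilde G]=p^{-1}\Theta^{1/2}(\tilde G\odot\Omega)\Theta^{1/2},\qquad F^\lin=p^{-1}\Theta^{1/2}(G_{\ell-1}\odot\Omega^\lin)\Theta^{1/2}.
\]

\emph{Step 1: linearization.} We claim that, uniformly over $\pm A\preceq H_*$ and symmetric $Y(z)$ with $\norm Y\le1$,
\begin{equation}\label{eq:compare}
\av{\tilde GA}+\frac pn\E_z\Tr YF=\av{G_{\ell-1}A}+\frac pn\E_z\Tr YF^\lin+o_P(1).
\end{equation}
The traces of $F$, $F^\lin$ and $\hat\tau$ have bounded moments in $z$. At a cost $O(\zeta^{-1/2})$ we may therefore assume that $Y=0$ wherever $\Tr\hat\tau>\zeta$. Then $\check Y=\Theta^{1/2}Y\Theta^{1/2}$ satisfies $\pm\check Y\preceq(1+\zeta)T$. Define $H'=\tilde G^{-1}+\Delta_\ell$ and
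\[
A_1=A+\E_z[\check Y\odot\Omega],\qquad A_2=A_1+\E_z[\check Y\odot Suu^\top S],\qquad A_3=A+\E_z[\check Y\odot\Omega^\lin].
\]
Note that $\Delta_\ell=\E_z[T\odot Suu^\top S]$. The two sides of \eqref{eq:compare} are the first and last terms in the list
\[
\av{\tilde GA_1},\quad\av{H'^{-1}A_1},\quad\av{H'^{-1}A_2},\quad\av{H'^{-1}A_3},\quad\av{G_{\ell-1}A_3}.
\]
We bound the four consecutive differences.

We have $\pm A_1\preceq(1+\zeta)\tilde G^{-1}$ and $\pm(A_2-A_1)\preceq(1+\zeta)\Delta_\ell$. By Lemmas~\ref{lem:pert} and~\ref{lem:apriori}, each of the first two differences is at most $(1+\zeta)\av{\Delta_\ell(\lambda+\Delta_\ell)^{-1}}=o(1)$.

The matrices $T$ and $\check Y$ are differences of positive semidefinite matrices with bounded diagonals. Theorem~\ref{thm:lin} therefore gives $\norm{A_2-A_3}_1+\norm{H'-G_{\ell-1}^{-1}}_1=o_P(n)$. This bounds the third difference. Since $\pm A_3\preceq(1+\zeta)G_{\ell-1}^{-1}$, Lemma~\ref{lem:pert} bounds the fourth.

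This proves \eqref{eq:compare}. By its uniformity,
\begin{equation}\label{eq:compare2}
\norm{\tilde G-G_{\ell-1}}_1=o_P(n),\qquad\E_z\norm{F-F^\lin}_1=o_P(1).
\end{equation}

\emph{Step 2: $\hat\tau$ is an approximate solution.} Take $A$ and $Y$ deterministic, and truncate $Y$ as before. Then
\[
A_3=\bigl(A+\E_z[\check Y\odot\Xi]\bigr)+\E_z[S\check YS]\odot K_{\ell-1}.
\]
Up to the factor $1+\zeta$, this is an observable allowed in \eqref{eq:ind} at level $\ell-1$. The induction hypothesis and the definition of $\tau$ give
\begin{equation}\label{eq:weak}
\av{G_{\ell-1}A}+\frac pn\E_z\Tr YF^\lin=\av{MA}+\frac pn\E_z\Tr Y\hat\tau+o_P(1).
\end{equation}
The function $F^\lin$ has the form in Lemma~\ref{lem:compact}, for the infinite-width pre-activations, with
\[
X=G_{\ell-1},\qquad X'=G_{\ell-1}\odot(K_{\ell-1}+r-q^\perp).
\]
Both matrices have bounded norm. Hence $\E_z\norm{F^\lin-\hat\tau}_F=o_P(1)$. By \eqref{eq:compare2}, also $\E_z\norm{\cT[\cG[\hat\tau]]-\hat\tau}_F=o_P(1)$.

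\emph{Step 3: averaging over layer $\ell$.} The hypotheses of Lemma~\ref{lem:layer} with $\chi=\hat\tau$ hold in probability over the earlier layers. By passing to almost surely convergent subsequences, so do its conclusions. Part (b) and \eqref{eq:compare2} give $\norm{\E_\ell G_\ell-G_{\ell-1}}_1=o_P(n)$. Part (b), \eqref{eq:compare} and \eqref{eq:weak} give $\E_\ell\av{G_\ell A}=\av{MA}+o_P(1)$.

Write $\Upsilon=\Theta^{1/2}Y\Theta^{1/2}$ with $\norm Y\le1$, so that $\Upsilon\odot K_\ell=\sum_jV_jYV_j^\top$. By \eqref{eq:wood},
\[
\E_\ell\av{G_\ell(\Upsilon\odot K_\ell)}=\frac pn\E_\ell\Tr Y\hat\chi-\frac pn\E_\ell\Tr Y\hat\chi^2(I+\hat\chi)^{-1}.
\]
In the first term we may replace $\hat\chi$ by $\hat\tau$, by \eqref{eq:dual}, part (b), \eqref{eq:compare} and \eqref{eq:weak}. In the second we may do so by part (a), because for $X,X'\succeq0$
\[
\norm{X^2(I+X)^{-1}-X'^2(I+X')^{-1}}_1\le(1+\norm X_F)(1+\norm{X'}_F)\norm{X-X'}_F .
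\]
By \eqref{eq:hat}, the result is $\av{\Pi_\ell\Upsilon}+o_P(1)$.

Finally, by Lemma~\ref{lem:pert}, removing neuron $j$ changes $\Tr G_\ell(A+\Upsilon\odot K_\ell)$ by $O(\norm{V_j}_F^2)$. The left side of \eqref{eq:ind} therefore has conditional variance $O(1/n)$. This completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Existence is part of Lemma~\ref{lem:apriori}. Suppose first that $\norm{\E yy^\top}\lesssim1$, and write
\[
G-M=\sum_{\ell=1}^L(G_\ell-\E_\ell G_\ell)+\sum_{\ell=1}^L(\E_\ell G_\ell-G_{\ell-1}).
\]
Tested against $y$, the first sum is $o_P(n)$ by Lemma~\ref{lem:layer}(c). The second is $o_P(n)$ by Proposition~\ref{prop:ind} and \eqref{eq:ytrace}. The bound $\abs{y^\top(G-M)y}\le\norm y^2/\lambda$ gives convergence in $L^1$.

In general, let $Z=\E yy^\top$. By Lemma~\ref{lem:absorb}(c), both $G^{-1}$ and $M^{-1}$ absorb $Z$. The first case applies to $P_\zeta y$. The remainder $y'=(I-P_\zeta)y$ satisfies
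\begin{equation}\label{eq:tail}
n^{-1}\E\,y'^\top(G+M)y'=\E\av{(G+M)Z(I-P_\zeta)}.
\end{equation}
By Lemma~\ref{lem:absorb}(b), this tends to zero as $n\to\infty$ and then $\zeta\to\infty$. Cauchy--Schwarz bounds the cross terms.

For the diagonal entries, take $y$ to be $\sqrt n$ times a uniformly chosen coordinate vector. For traces, reduce to $A\succeq0$, take $y\sim\cN(0,A)$ and average over $y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loo}]
We have $M_{aa}^{-1}\le\lambda+K^\eff_{aa}\lesssim1$. Likewise $\max_aG_{aa}^{-1}\le\lambda+\max_a(K_L)_{aa}$, which has bounded moments by Lemma~\ref{lem:fluct}. Hence $n^{-1}\sum_a\abs{G_{aa}^{-2}-D_{aa}}=o_P(1)$ by Theorem~\ref{thm:main}.

Split $y=P_\zeta y+y'$ as above. For every $a$ we have $\E_y(GP_\zeta y)_a^2\le\zeta/\lambda^2$. Also $\norm{Gy'}^2\le y'^\top Gy'/\lambda$, which is controlled by \eqref{eq:tail}. Inserting these bounds in \eqref{eq:loo}, and using uniform integrability, we get
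\begin{equation}\label{eq:GDG}
\E\abs{\mathcal E_{\rm loo}-n^{-1}y^\top GDGy}\to0 .
\end{equation}
Let $G^{(t)}=(\lambda+tD+K_L)^{-1}$. Then $t^{-1}(G-G^{(t)})=GDG-tGDG^{(t)}DG$, and the last term has norm $O(t)$. Apply Theorem~\ref{thm:main} with $\Lambda=\lambda I$ and with $\Lambda=\lambda I+tD$.
\end{proof}

\section{Linearization of the conditional covariance}\label{app:lin}

\begin{proof}[Proof of Lemma~\ref{lem:fluct}]
For a $2\times2$ covariance matrix $\Sigma$, let $\Phi(\Sigma)=\E\sigma(g_1)\sigma(g_2)$ with $g\sim\cN(0,\Sigma)$. This function is locally Lipschitz in the two standard deviations, uniformly in the correlation. Its derivative in the correlation is $\sqrt{\Sigma_{11}\Sigma_{22}}\,\E\sigma'(g_1)\sigma'(g_2)$, which is locally bounded. Also $\abs{\Phi(\Sigma)}\lesssim1+\norm\Sigma$. Consequently
\[
\abs{\Phi(\Sigma)-\Phi(\Sigma')}\lesssim\norm{\Sigma-\Sigma'}
\]
for all $\Sigma$, whenever the diagonal entries of $\Sigma'$ are of order one.

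Assume the moment bounds for $K_{\ell-1}$. The vectors $n_0^{-1/2}(K_{\ell-1}(\x,\mathsf a_i))_i$ then differ from their infinite-width versions by $O(n^{-1/2})$ in every $L^m$. Since $\norm{n_0B_\ell}\lesssim1$, the moment bounds follow for $R_\ell$ and $Q_\ell$. Stacking these vectors over the inputs, and using $\norm{XX'}_1\le\norm X_F\norm{X'}_F$, gives $\E\norm{R_\ell-r_\ell}_1\lesssim\sqrt n$.

Given the earlier layers, $K_\ell(\x,\x')$ is an average of $p_\ell$ independent variables. Their mean is $\Phi(\Sigma)$, where $\Sigma$ is the relevant block of $Q_\ell$, and their $L^m$ norms are $O(1+\norm\Sigma)$. The Marcinkiewicz--Zygmund inequality and the bound on $\Phi$ complete the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
Drop the index $\ell$. Lemma~\ref{lem:fluct} gives
\[
\max_a\abs{Q_{aa}-q_{aa}}=o_P(1),\qquad\norm{Q-q}_F=O_P(\sqrt n),\qquad\sum_{a,b}(Q-q)_{ab}^4=O_P(1).
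\]
We work on the event that all $Q_{aa}\asymp1$. The inequality $\norm{Q^{1/2}-q^{1/2}}^2\le\norm{Q-q}$ yields
\begin{equation}\label{eq:U}
\norm{U-u}_F^2\le h\norm{Q-q}=o_P(n),\qquad\norm{UU^\top-uu^\top}_1=o_P(n).
\end{equation}
In particular $\norm{Q^\perp}=o_P(n)$.

For a function $f$ and $g=Uz+g^\perp$, put $c_m^Q[f]=\E[f^{(m)}(g)\mid z]$. Let $\Psi^Q[f](z)$ be the conditional second moment of $f(g)-c_1^Q[f]\odot g^\perp$. Define $c_m^q$ and $\Psi^q$ in the same way from $u$ and $q^\perp$. With $c=c_1^Q[\sigma]$, the matrix in the theorem equals
\begin{equation}\label{eq:three}
\bigl(\Psi^Q[\sigma]-\Psi^q[\sigma]\bigr)+\bigl(D_cQ^\perp D_c-SQ^\perp S\bigr)+S\bigl(R-r-UU^\top+uu^\top\bigr)S .
\end{equation}
The last term has trace norm $o_P(n)$ by Lemma~\ref{lem:fluct} and \eqref{eq:U}.

Let $f$ be a polynomial. Then $c_m^Q[f]_a$ is a fixed polynomial in $(Uz)_a$ and $Q^\perp_{aa}$. So \eqref{eq:U} gives
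\begin{equation}\label{eq:coef}
\E_z\norm{c_m^Q[f]-c_m^q[f]}^2=o_P(n).
\end{equation}
Using polynomial $\epsilon$-approximations of $\sigma'$, we also get $\E_z\norm{c-s}^2=o_P(n)$. For $P\succeq0$ we have
\begin{equation}\label{eq:DPD}
\norm{D_vPD_v-D_wPD_w}_1\le\max_aP_{aa}\,\norm{v-w}\,(\norm v+\norm w).
\end{equation}
This bounds the middle term of \eqref{eq:three}.

It remains to treat the first term. The $a$th coordinate of $f(g)-c_1^Q[f]\odot g^\perp$ is the image of $f(g_a)$ under an orthogonal projection in $L^2$. Replacing $\sigma$ by a polynomial $\epsilon$-approximation $f$ therefore changes $\Psi^Q$ and $\Psi^q$ by $O(\epsilon n)$ in the norm $\E_z\norm\cdot_1$. For a polynomial $f$, the Hermite expansion is the finite sum
\[
\Psi^Q[f]=\sum_{m\ne1}\frac1{m!}D_{c_m^Q[f]}(Q^\perp)^{\odot m}D_{c_m^Q[f]},
\]
where the zeroth entrywise power is $\one\one^\top$. By \eqref{eq:coef} and \eqref{eq:DPD}, we may replace $c_m^Q$ by $c_m^q$. For symmetric $X$ and a vector $v=v(z)$, the spectral decomposition of $X$ gives $\E_z\norm{D_vXD_v}_1\le\norm X_1\max_a\E_zv_a^2$. It thus suffices to show that for each $m\ge2$
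\[
\norm{(Q^\perp)^{\odot m}-(q^\perp)^{\odot m}}_1=o_P(n).
\]

This difference equals $(Q-q)\odot P-(UU^\top-uu^\top)\odot P$, where
\[
P=\sum_{i=0}^{m-1}(Q^\perp)^{\odot i}\odot(q^\perp)^{\odot(m-1-i)}\succeq0 .
\]
The entries of $P$ are bounded, so the second piece has trace norm $o_P(n)$ by \eqref{eq:U}. Since $m\ge2$, we have $\norm P\lesssim\norm{Q^\perp}+\norm{q^\perp}=o_P(n)$. Hence $\sum_{a,b}P_{ab}^4\lesssim\norm P\Tr P=o_P(n^2)$, and
\[
\norm{(Q-q)\odot P}_1\le\sqrt n\,\Bigl(\sum_{a,b}(Q-q)_{ab}^4\Bigr)^{1/4}\Bigl(\sum_{a,b}P_{ab}^4\Bigr)^{1/4}=o_P(n).\qedhere
\]
\end{proof}

\section{Details on polynomial sample sizes}\label{app:poly}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
\emph{Spherical harmonics.} Let $\mathsf P_j\succeq0$ be the Gram matrix of the Gegenbauer kernel of degree $j$, normalized to have unit diagonal. Its rank is at most the dimension $d_j\sim d^j/j!$ of the degree-$j$ harmonics, and its off-diagonal entries have second moment $1/d_j$. The monomial $t^j$ is a convex combination of normalized Gegenbauer polynomials, and the weight of degree $j$ tends to one. It follows that
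\begin{equation}\label{eq:geg}
\norm{k_0^{\odot j}-\mathsf P_j}_1=o(n),\qquad\rank\mathsf P_j=o(n)\ \ (j<J),\qquad\sup_{j>J}\E\norm{\mathsf P_j-I}_1=o(n).
\end{equation}

Write $(\mathsf P_J)_{ab}=v(\x_a)^\top v(\x_b)$, where $\norm v=1$ and $\E vv^\top=I/d_J$. The map $v$ is Lipschitz with squared constant $J(J+d-2)/(d-1)$. The Poincar\'e inequality on the sphere gives $\Var(v^\top Xv)\lesssim\norm X^2/d$. By \cite{BZ}, i.i.d.\ isotropic vectors whose normalized quadratic forms have vanishing variance, for every bounded deterministic matrix, obey the Marchenko--Pastur law. So the spectrum of $\mathsf P_J$ converges to $\mathrm{MP}_\alpha$, as is known from \cite{LY,XHMLP}.

We need two consequences. Since $\av{\mathsf P_J}=1$ is the mean of $\mathrm{MP}_\alpha$, the matrix $\mathsf P_J$ is a bounded matrix plus one of trace norm $o_P(n)$. By the Schur complement formula and the same variance bound, the diagonal entries of $(c+c'\mathsf P_J)^{-1}$ are asymptotically equal to its normalized trace, on average, for fixed $c>0$ and $c'\ge0$.

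Finally, $\norm{q_\ell^\perp}\lesssim\norm{k_0}_F=o_P(n)$, so our choice of $u_\ell$ satisfies \eqref{eq:split}. We pass to a subsequence along which these convergences hold almost surely, and we condition on the inputs.

\emph{The limiting equations.} Take a solution of \eqref{eq:scalar1}--\eqref{eq:scalar2} with $\Lambda=\lambda I$, and form $\bar\mu_\ell,\bar\nu_\ell$ from its functions $\gamma_\ell$. Pass to a further subsequence along which these numbers and the $\vartheta_\ell$ converge. By \eqref{eq:geg} and dominated convergence over the power series,
\[
\Xi_\ell+s_\ell^2K^\eff_{\ell-1}=\mathsf L_\ell(z)+(\mu_\ell+s_\ell^2\bar\mu_{\ell-1})\mathsf P_J+(\nu_\ell+s_\ell^2\bar\nu_{\ell-1})I
\]
up to $o(n)$ in the norm $\E_z\norm\cdot_1$. Here $\mathsf L_\ell(z)\succeq0$ is the combination of the $\mathsf P_j$ with $j<J$ whose weights are the corresponding Taylor coefficients. In the same sense,
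\[
K^\eff=\mathsf L+\bar\mu_L\mathsf P_J+\bar\nu_LI,\qquad\rank\mathsf L=o(n),\qquad\vartheta_\ell\E_z[\gamma_\ell\mathsf L_\ell]\preceq\mathsf L .
\]
Thus $M$ differs from $(\lambda+\bar\nu_L+\bar\mu_L\mathsf P_J)^{-1}$ by $o(n)$ in trace norm. Therefore
\[
\av M\to m_0,\qquad\av{M\mathsf P_J}\to m_1,\qquad n^{-1}\sum_a\abs{M_{aa}-m_0}\to0 .
\]
Lemma~\ref{lem:pert} gives $\av{M\mathsf L}\to0$. Since $\gamma_\ell\gtrsim1/(1+z^2)$, we get $\vartheta_\ell\av{M\mathsf L_\ell(z)}\to0$ in probability over $z$. By \eqref{eq:scalar2}, the $\gamma_\ell$ converge in probability to a solution of
\begin{equation}\label{eq:stat}
\psi_\ell(1-\gamma_\ell)=\gamma_\ell\vartheta_\ell\bigl[(\mu_\ell+s_\ell^2\bar\mu_{\ell-1})m_1+(\nu_\ell+s_\ell^2\bar\nu_{\ell-1})m_0\bigr].
\end{equation}

\emph{Uniqueness.} The quantity $\lambda+\bar\nu_L+\bar\mu_Lx$ is $\lambda$ plus a sum of integrals of products $\gamma_\ell(z_\ell)\cdots\gamma_L(z_L)$ against positive measures. Let $\gamma$ solve \eqref{eq:stat}, and let $\gamma'$ be a competitor with $\mathcal F(\gamma')<\infty$. Apply Jensen's inequality to the logarithm of the ratio of these quantities at $\gamma'$ and $\gamma$, and integrate over $x$. The coefficient of $\log(\gamma'_\ell/\gamma_\ell)$ is the right side of \eqref{eq:stat}. Hence
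\[
\mathcal F(\gamma')-\mathcal F(\gamma)\ge\sum_\ell\psi_\ell\E_z\Bigl[\gamma'_\ell-\gamma_\ell-\gamma_\ell\log\frac{\gamma'_\ell}{\gamma_\ell}\Bigr].
\]
The right side is positive unless $\gamma'=\gamma$ almost everywhere. So $\gamma$ is the unique minimizer, and the limits do not depend on the subsequences.

\emph{The test error.} The laws of the inputs and of $W_1$ are rotation invariant. The expected error is therefore unchanged if $f_*$ is composed with an independent Haar rotation. After doing so,
\[
Z:=\E[yy^\top\mid\x_1,\dots,\x_n]=\sum_j\mathsf f_j\mathsf P_j+(\E\varepsilon^2)I .
\]
As $\mathcal E_{\rm loo}$ is quadratic in $y$, we may take $y\sim\cN(0,Z)$.

If $j<J$ and $\mathsf f_j\ne0$, then $\mathsf P_j$ is bounded by a constant multiple of $k_L$. Lemma~\ref{lem:absorb} then gives $\av{M\mathsf P_j}\to0$. The rest of $Z$ equals $\mathsf f\,\mathsf P_J+\mathsf f_>I$ up to $o_P(n)$ in trace norm. So Assumption~\ref{ass:labels} holds along almost surely convergent subsequences. Theorem~\ref{thm:main} and bounded convergence give
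\[
\E\av{Z(\lambda+K_L)^{-1}}\to\mathsf f\,m_1(\lambda)+\mathsf f_>\,m_0(\lambda)\qquad\text{for every }\lambda>0 .
\]
The left side is analytic and locally uniformly bounded on $\{\operatorname{Re}\lambda>0\}$. By Vitali's theorem the limit is analytic and the derivatives converge. By \eqref{eq:GDG}, whose proof applies equally with $D=m_0^{-2}I$,
\[
\E\mathcal E_{\rm loo}=m_0^{-2}\,\E\av{Z(\lambda+K_L)^{-2}}+o(1).
\]
This is the stated formula. Applying it with $n+1$ samples gives the expected test error with $n$ samples.
\end{proof}

\end{document}
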